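# A Short Regret Analysis of Bayes-Update Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner tries to keep her loss low while receiving only indirect feedback about the outcomes. Vanchinathan, Bartók and Krause proposed the algorithm BPM-Least for this setting, with a regret bound of $C\sqrt{TN\log(MT)}$ for locally observable stochastic games with $N$ actions, $M$ outcomes and horizon $T$. We give a short and complete proof of their theorem, for the same algorithm, confidence radius and assumptions. Completing a square bounds the estimation error, at all times, by a sum of $N$ independent scalar random variables that do not depend on the learner's choices. The proof therefore needs no matrix concentration and no estimate of the posterior covariance. It also makes $C$ explicit up to an absolute factor.

## 1 Introduction

*Partial monitoring* is a game played in rounds between a learner, who picks actions, and an opponent, who picks outcomes. The action and the outcome determine a loss and a feedback symbol, and the learner sees only the symbol. Her *regret* is the amount by which her total loss exceeds that of the best single action. We consider *stochastic* opponents, who draw outcomes independently from a fixed unknown distribution.

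Vanchinathan, Bartók and Krause [1] proposed to enclose this distribution in an ellipsoid, initialized from prior knowledge and updated as if the outcomes were Gaussian. Their algorithm BPM-Least plays the least-used action among those that are optimal somewhere in the ellipsoid. Their main theorem bounds its regret in locally observable games, and that theorem is the subject of this paper.

**Related work**  Local observability was introduced by Bartók et al. [2]. Comparing two actions along a chain of neighbors goes back to that line of work [2, 3] and is also used in [1]. The existence of such chains is a standard fact (see [4, Chapter 37]), which we prove in the form we need.

The only earlier proof of the theorem that we know is the original one. It controls the estimation error by a martingale matrix Hoeffding inequality with dilations, and the width of the ellipsoid by a calculation with pseudo-inverses. Later ellipsoid-based algorithms [5] rely on the self-normalized bound of Abbasi-Yadkori et al. [6]. That bound contains a log-determinant, which can be of order $M\log T$, so it does not directly justify the radius of BPM-Least.

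The closest precedent for our approach is the analysis of Thompson sampling under Gaussian noise by Tsuchiya et al. [7]. They express the posterior through per-action squared errors and control worst-case errors by an iterated-logarithm argument. Sums of per-action deviations were also bounded by Magureanu et al. [8] and by Kaufmann and Koolen [9], for one-parameter families. Our Lemma 2 is a coarse, vector-valued relative of their inequalities, and uses the familiar device of peeling over a geometric grid.

**Our contributions**  We use the posterior only through the quadratic form of its inverse covariance, which is a sum of squares with one term per action. Completing the square shows that the ellipsoid contains the true distribution unless a sum of independent scalars is large. Dropping terms shows that the ellipsoid is narrow in the directions that matter. These two observations replace both matrix arguments of [1].

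The proof also settles three points that the argument in [1] leaves open.

- Concentration is applied there to summands weighted by the final covariance. This covariance depends on later actions, so the summands need not be martingale differences.
- The relevant actions are taken to have at least $t/N$ plays by time $t$, whereas the selection rule balances only the currently feasible actions.
- Consecutive cells along a segment are treated as neighbors, although a segment may cross a lower-dimensional face.

## 2 Problem setup

We use the setting of [1]. A game consists of a loss matrix $L\in\mathbb R^{N\times M}$, with rows $\ell_1^\top,\dots,\ell_N^\top$, and an $N\times M$ table $H$ of feedback symbols. We take $N,M\ge2$, since otherwise there is nothing to learn. Outcomes are encoded as standard basis vectors of $\mathbb R^M$ and are drawn independently from a distribution $p^*$ in the simplex $\Delta_M$. If the learner plays $I_1,\dots,I_T$, her expected regret is

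$$R_T=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\ell_{I_t}^\top p^*-\min_i\ell_i^\top p^*.$$

We write $\|x\|$ for the Euclidean norm and $\|x\|_B^2=x^\top Bx$. The *prior information* is a point $p_0\in\Delta_M$ and an invertible covariance matrix $\Sigma_0$ with $\|p^*-p_0\|_{\Sigma_0^{-1}}\le1$.

**Definition 1** (Cells and neighbors [2])**.** *The* cell *of action $i$ is $\mathcal C_i=\{p\in\Delta_M:\ell_i^\top p\le\ell_j^\top p\text{ for all }j\}$. Actions $i$ and $j$ are* neighbors *if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$.*

As in [1], the game is assumed to be non-degenerate: the nonempty cells are distinct and have dimension $M-1$. The cells of two different actions then meet in dimension at most $M-2$.

**Definition 2** (Signal matrix [2])**.** *The* signal matrix *$S_i$ has one row for each symbol in row $i$ of $H$. That row is the indicator vector of the outcomes that produce the symbol under action $i$.*

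Thus playing $i$ against outcome $X$ reveals $S_iX$. Let $P_i=S_i^\top(S_iS_i^\top)^{-1}S_i$ be the orthogonal projection onto the row space of $S_i$. The matrix $S_iS_i^\top$ is diagonal, with positive integers on the diagonal. We call the largest of them $\lambda_i$ and set $\Lambda=\sum_i\lambda_i\ge N$. For every $u\in\mathbb R^M$,

$$\|S_iu\|=\|S_iP_iu\|\le\sqrt{\lambda_i}\,\|P_iu\|.\tag{1}$$

**Definition 3** (Local observability [2])**.** *A game is* locally observable *if for each pair of neighbors $i,j$ there are vectors $v_{ij},v_{ji}$ with*

$$\ell_i-\ell_j=S_i^\top v_{ij}-S_j^\top v_{ji}.\tag{2}$$

We fix such vectors and let $V$ be the largest of their norms, with $V=0$ if there are no neighbors.

## 3 BPM-Least: Partial monitoring with Bayes updates

We recall the two components of the algorithm from [1].

### 3.1 Update rule

After playing $I_t$ and observing $Y_t=S_{I_t}X_t$, the learner sets

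$$\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+P_{I_t},\qquad \Sigma_t^{-1}p_t=\Sigma_{t-1}^{-1}p_{t-1}+P_{I_t}X_t .$$

She does not need the outcome $X_t$ for this, because $P_{I_t}X_t=S_{I_t}^\top(S_{I_t}S_{I_t}^\top)^{-1}Y_t$.

### 3.2 Selection rule

The confidence ellipsoid after $t$ rounds is

$$E_t=\{p:\|p-p_t\|_{\Sigma_t^{-1}}\le\beta\},\qquad \beta=1+\sqrt{\tfrac12N\log(MT)}.$$

An action is *feasible* in round $t$ if its cell meets $E_{t-1}$. The learner plays a feasible action with the fewest previous plays, breaking ties arbitrarily. The rule in [1] does not cover the case that no action is feasible. In that case we allow any action with a nonempty cell.

## 4 Analysis

The following is Theorem 1 of [1], with its constant spelled out.

**Theorem 1.** *For every locally observable game, every opponent strategy $p^*$ consistent with the prior information $(p_0,\Sigma_0)$, and every $T\ge1$, the expected regret of* BPM-Least *satisfies*

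$$R_T\le C\sqrt{TN\log(MT)},\qquad C=c\,V\Lambda,$$

*where $c$ is an absolute constant.*

As in [1], the constant $C$ involves the largest norm of the vectors $v_{ij}$ and a sum, over all actions, of eigenvalues of $S_iS_i^\top$. (The discussion in [1] names the smallest eigenvalues, but the calculation in its appendix produces the largest, as ours does.) It depends on neither $p^*$ nor the prior. We have not optimized $c$.

The proof is in Appendix A and has two parts. The first shows that $p^*$ lies in all the ellipsoids, except with probability $O(T^{-1/2})$. The second shows that, in this event, an action already played $n\ge1$ times costs at most $4V\beta\sqrt{\Lambda/n}$ when played again. We use two textbook inequalities for real random variables.

- **Doob's inequality** [10]. A nonnegative submartingale $U_1,\dots,U_k$ satisfies $\mathbb E\max_{n\le k}U_n^2\le4\,\mathbb EU_k^2$.
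- **McDiarmid's inequality** [11]. Let $F$ be a function of $k$ independent random variables that changes by at most $d$ when any one of them is changed. Then $\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/(kd^2))$ for all $x\ge0$.

## 5 Conclusions and future work

The guarantee for BPM-Least follows from a least-squares identity, scalar concentration and a chain of neighboring actions. The first part of the proof does not use the selection rule, so the same ellipsoids are valid for every algorithm with this update. This may help in analyzing other selection rules.

## References

[1] H. P. Vanchinathan, G. Bartók and A. Krause. Efficient partial monitoring with prior information. *NIPS*, 2014.

[2] G. Bartók, D. Pál and Cs. Szepesvári. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.

[3] G. Bartók, N. Zolghadr and Cs. Szepesvári. An adaptive algorithm for finite stochastic partial monitoring. *ICML*, 2012.

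[4] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[5] J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR* 24, 2023.

[6] Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[7] T. Tsuchiya, J. Honda and M. Sugiyama. Analysis and design of Thompson sampling for stochastic partial monitoring. *NeurIPS*, 2020.

[8] S. Magureanu, R. Combes and A. Proutiere. Lipschitz bandits: Regret lower bounds and optimal algorithms. *COLT*, 2014.

[9] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR* 22, 2021.

[10] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

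# A Proof of Theorem 1

## A.1 Validity of the update

Draw independent outcomes $X_{i,k}$ from $p^*$ in advance, for $1\le i\le N$ and $k\ge1$, and use $X_{i,k}$ at the $k$th play of action $i$. Each round still receives a fresh draw from $p^*$, so the law of the game is unchanged. This is the usual stack model [4, Section 4.6]. Define

$$Z_{i,n}=\sum_{k=1}^n(X_{i,k}-p^*),\qquad W_i=\max_{1\le n\le T}\frac{\|Z_{i,n}\|^2}{n}.$$

The variables $W_1,\dots,W_N$ are independent.

**Lemma 1.** *For all $0\le t\le T$, we have $\|p^*-p_t\|^2_{\Sigma_t^{-1}}\le1+\sum_iW_i$.*

*Proof.* Let $n_i$ be the number of plays of $i$ in the first $t$ rounds, and let $\hat p_i$ be the average of the corresponding outcomes (arbitrary if $n_i=0$). The update rule gives

$$\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_in_iP_i,\qquad \Sigma_t^{-1}p_t=\Sigma_0^{-1}p_0+\sum_in_iP_i\hat p_i.\tag{3}$$

Hence the nonnegative function

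$$Q(p)=\|p-p_0\|^2_{\Sigma_0^{-1}}+\sum_in_i\|P_i(p-\hat p_i)\|^2$$

has the same quadratic and linear terms as $\|p-p_t\|^2_{\Sigma_t^{-1}}$. The two therefore differ by the constant $Q(p_t)\ge0$, and

$$\|p^*-p_t\|^2_{\Sigma_t^{-1}}\le Q(p^*)\le1+\sum_in_i\|\hat p_i-p^*\|^2\le1+\sum_iW_i.\qquad\square$$

**Lemma 2.** *The event $G=\{\sum_iW_i\le\frac12N\log(MT)\}$ fails with probability at most $c_0/\sqrt T$, where $c_0$ is an absolute constant.*

*Proof.* Fix $i$. For real $m\ge1$, let $F_m=m^{-1/2}\max_{n\le m}\|Z_{i,n}\|$. The sequence $\|Z_{i,n}\|$ is a submartingale with $\mathbb E\|Z_{i,n}\|^2=n(1-\|p^*\|^2)\le n$, so Doob's inequality gives $\mathbb EF_m\le2$. Changing one of the $\lfloor m\rfloor$ outcomes changes $F_m$ by at most $\sqrt{2/m}$, so McDiarmid's inequality gives

$$\mathbb P(F_m>2+x)\le e^{-x^2}\qquad(x\ge0).$$

Since $0.9<1$, it follows that $\mathbb Ee^{0.9F_m^2}\le c_1$ for an absolute constant $c_1$.

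Now let $m$ range over the grid $1.5^j$, $0\le j\le\lceil\log_{1.5}T\rceil$, which has at most $3\log(2T)$ points. Every $n\le T$ has a grid point $m\in[n,1.5n]$, and for this point $\|Z_{i,n}\|^2/n\le1.5F_m^2$. Thus

$$\mathbb Ee^{0.6W_i}\le\sum_m\mathbb Ee^{0.9F_m^2}\le3c_1\log(2T).$$

By independence and Markov's inequality,

$$\mathbb P(G^c)\le\rho^N,\qquad\text{where }\rho=3c_1\log(2T)\,(MT)^{-0.3}.$$

As $N\ge2$, we get $\mathbb P(G^c)\le\min(1,\rho^N)\le\rho^2\le9c_1^2\log^2(2T)\,T^{-0.6}\le c_0/\sqrt T$. $\square$

Since $\beta^2\ge1+\frac12N\log(MT)$, Lemma 1 shows that on $G$ we have $p^*\in E_t$ for all $0\le t\le T$.

## A.2 Regret

**Lemma 3.** *Let $p\in\mathcal C_a$ and $q\in\mathcal C_b$, and let $A$ be the set of actions whose cells meet the segment $[p,q]$. Then*

$$(\ell_b-\ell_a)^\top p\le2V\Big(\Lambda\sum_{i\in A}\|P_i(p-q)\|^2\Big)^{1/2}.$$

*Proof.* We first join $a$ to $b$ by a chain of neighbors in $A$. Call a nonempty intersection of two distinct, non-neighboring cells a *corner*. Corners have dimension at most $M-3$. Choose $p'\in\mathcal C_a$ outside all corners. Then choose $q'\in\mathcal C_b$ outside the affine hull of $K\cup\{p'\}$ for every corner $K$, so that $[p',q']$ meets no corner.

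The finitely many excluded sets have dimension at most $M-2$, while the two cells are convex of dimension $M-1$. So $p'$ and $q'$ can be taken arbitrarily close to $p$ and $q$. Since cells are compact, we may thus assume that $[p',q']$ meets only cells of actions in $A$.

The cells cover $[p',q']$ by finitely many closed intervals. As the segment is connected, some chain of distinct actions in $A$ leads from $a$ to $b$ with consecutive intervals intersecting. Consecutive actions are neighbors, because the segment avoids the corners.

Put $u=p-q$ and sum (2) along the chain. Each action occurs in at most two links, and $(\ell_b-\ell_a)^\top q\le0$. Hence

$$(\ell_b-\ell_a)^\top p\le(\ell_b-\ell_a)^\top u\le2V\sum_{i\in A}\|S_iu\|.$$

The claim follows from (1) and the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 1.* We apply Lemma 3 with $p=p^*$, an optimal action $a$, and $b=I_t$. The simplex has diameter $\sqrt2$, so any choice of $q\in\mathcal C_{I_t}$ gives

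$$r_t\le2V\sqrt{2\Lambda N}.\tag{4}$$

Now suppose that $G$ holds and that $I_t$ was played $n\ge1$ times before round $t$. Since $p^*\in E_{t-1}$, a feasible action exists, so $I_t$ is feasible and we may choose $q\in\mathcal C_{I_t}\cap E_{t-1}$. The segment $[p^*,q]$ lies in $E_{t-1}$. Every action in $A$ is therefore feasible, and by the selection rule it has been played at least $n$ times. Dropping terms from (3) gives

$$n\sum_{i\in A}\|P_i(p^*-q)\|^2\le\|p^*-q\|^2_{\Sigma_{t-1}^{-1}}\le4\beta^2,$$

and Lemma 3 yields $r_t\le4V\beta\sqrt{\Lambda/n}$.

If action $i$ is played $T_i$ times in total, the factors $n^{-1/2}$ of these rounds add up to at most $\sum_i2\sqrt{T_i}\le2\sqrt{NT}$. We use (4) for first plays, of which there are at most $\min(N,T)\le\sqrt{NT}$, and for all $T$ rounds when $G$ fails. By Lemma 2,

$$R_T\le8V\beta\sqrt{\Lambda NT}+2V\sqrt{2\Lambda N}\,\big(\sqrt{NT}+c_0\sqrt T\big).$$

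Since $\beta\le2\sqrt{N\log(MT)}$ and $\log(MT)\ge\log2$, the right-hand side is at most $c\,V\sqrt{\Lambda N}\sqrt{TN\log(MT)}$ for an absolute constant $c$. The theorem follows from $N\le\Lambda$. $\square$
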